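\documentclass{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[Poverty curves and income distributions]{Do the Sen and Kakwani Poverty Curves Determine the Income Distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a member of the General Poverty Index (GPI) family, known at every poverty line, determines the income distribution. For the Sen index and non-negative incomes the answer is yes, without any smoothness or moment condition. For the Kakwani index of order $0<k\leq 1/4$ it is no, even for absolutely continuous distributions with compact support in $[0,\infty)$. When negative values are allowed, the absolute Sen index, known at all real lines, is injective on the distributions whose negative part has a finite moment of order $p\geq 1$ if and only if $p\geq p_*$, where
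\[
\frac{p_*}{2p_*-1}=\min_{2t>1+e^{-t}}\ \frac1t\log\frac{e^t+2t+1}{2t-1-e^{-t}},
\qquad p_*\approx 5.47 .
\]
\end{abstract}

\maketitle

\section{Introduction}

A poverty line is always open to dispute. Since Atkinson \cite{atk} and Foster and Shorrocks \cite{fs}, it has therefore been usual to compute an index over a whole range of lines and to compare populations through the resulting curves. We ask whether two different populations can have the same curve.

Let $G(y)=P(Y\le y)$ be the distribution function of the income $Y$, and $G^{-1}$ its quantile function. For a sample $Y_{1,n}\le\dots\le Y_{n,n}$, of which $Q_n=nG_n(z)$ members are poor at the line $z$, Lo \cite{lo} gathered the indices based on poverty gaps into the GPI. Up to an outer transformation, it reads
\[
\frac{A(Q_n,n,z)}{nB(Q_n,n)}\sum_{j=1}^{Q_n}w(\mu_1n+\mu_2Q_n-\mu_3j+\mu_4)\,
d\Big(\frac{z-Y_{j,n}}{z}\Big).
\]
For fixed $z$ and under regularity conditions, he established its asymptotic normality around the population index
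\begin{equation}\label{pop}
P(G,z)=\int_0^{G(z)}L(s)\,d\Big(\frac{z-G^{-1}(s)}{z}\Big)\,ds,
\end{equation}
where $L$ is the limiting weight. We call $z\mapsto P(G,z)$ the \emph{poverty curve} of $G$. It is defined by (\ref{pop}) for discrete $G$ as well.

The term $\mu_2Q_n$ divides the family in two. For the indices of Foster, Greer and Thorbecke (FGT) \cite{fgt}, Thon \cite{thon} and Shorrocks \cite{sho}, it plays no role and the curve is easily inverted. For those of Sen \cite{sen} and Kakwani \cite{kak}, a poor person is ranked among the poor, so that $L$ depends on the unknown $G(z)$. Recovering $G$ then means solving a nonlinear Volterra equation which degenerates at the lower endpoint of $G$.

The closest work that we know is that of Nair and Sunoj \cite{ns}, continued with Haridas in \cite{nsh}. They express the indices as functions of the headcount ratio $u=G(z)$, and give inversion formulae for the poverty gap, the Watts index and the Gini index of the poor. For the Sen index they reach a linear second order differential equation, remark that a general inversion seems difficult, and characterize the power distributions by proportionality of the index to $u$. In our problem the line is given and the headcount is not. In another direction, Kleiber and Kotz \cite{kk} characterize distributions through the sequence of generalized Gini coefficients; there the order varies, whereas we keep it fixed. We have found no earlier treatment of uniqueness for the Sen or Kakwani curve as a function of the line.

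We prove that the Sen curve determines every distribution of non-negative incomes, and that the Kakwani curve of order $0<k\le1/4$ does not. For variables such as net wealth, which may be negative, we find the exact moment condition under which Sen's uniqueness survives. The uniqueness proof views the difference of two solutions as a trajectory of a planar switched linear system. The idea of following the worst trajectory of such a system, and of gluing first integrals into a Lyapunov function, comes from control theory; see Margaliot and Langholz \cite{ml} and Balde, Boscain and Mason \cite{bbm}. The counterexamples use a contraction argument of Lyapunov--Perron type. All the steps are proved below.

Section 2 puts the curves in a convenient form. The results are stated in Section 3. Section 4 contains the uniqueness proofs and a general criterion for non-uniqueness, which Section 5 applies to particular indices.

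\section{How does the poverty line enter the GPI}

\subsection{The non-weighted indices}
For $Y\ge0$ and $\alpha>0$, the FGT index satisfies
\[
z^\alpha P(G,z)=\alpha\int_0^z(z-y)^{\alpha-1}G(y)\,dy .
\]
This is a fractional integral of $G$, so it determines $G$. The integer case underlies the orderings of \cite{fs}.

\subsection{The indices weighted by the rank in the population}
The Thon and Shorrocks indices have $L(s)=2(1-s)$ and $d(u)=u$. Hence $zP(G,z)=\int_0^z(2G-G^2)\,dy$, and one differentiation recovers $G$.

\subsection{The indices weighted by the rank among the poor}
The Kakwani index of real order $k>0$ has $L(s)=(k+1)(1-s/G(z))^k$ and $d(u)=u$. The Sen index is the case $k=1$. We work with the \emph{absolute index}
\[
T_k(G,z)=(k+1)\int_0^{G(z)}\Big(1-\frac{s}{G(z)}\Big)^k\big(z-G^{-1}(s)\big)\,ds .
\]
It is finite for every real $z$ when $\int_{-\infty}^0G<\infty$, which we assume throughout. If $Y\geq 0$, it equals $zP(G,z)$ for $z>0$ and vanishes for $z\le0$.

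For $u,x\geq0$ and $h>0$, put
\[
W(u)=1-(1-u)_+^{k+1},\qquad \Phi(x,h)=hW(x/h),\qquad \Phi(x,0)=0 .
\]
By Fubini's theorem,
\begin{equation}\label{T}
T_k(G,z)=\int_{-\infty}^z\Phi\big(G(y),G(z)\big)\,dy .
\end{equation}
The function $\Phi$ is homogeneous of degree one and $C^1$ on $(0,\infty)^2$, with $\partial_x\Phi=W'(x/h)$ and $\partial_h\Phi=\psi(x/h)$, where
\[
\kappa(u)=uW'(u)=(k+1)u(1-u)_+^k,
\]
\[
\psi(u)=W(u)-\kappa(u)=k(k+1)\int_0^{u\wedge1}v(1-v)^{k-1}dv .
\]
Thus $\psi$ is nondecreasing, positive for $u>0$, and $O(u^2)$ at $0$. Also $\psi(1)=1$, $\kappa(1)=0$, and $x\le\Phi(x,h)\le\min\{h,(k+1)x\}$ for $x\le h$.

\section{Identification of the income distribution}

We begin with non-negative incomes.

\begin{theorem}\label{th1}
Let $G_1,G_2$ be distribution functions on $[0,\infty)$ and $0<Z\le\infty$. If their Sen indices agree at every line $z\in(0,Z)$, then $G_1=G_2$ on $[0,Z)$.
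\end{theorem}

In particular the relation ``no more Sen poverty at any line'' is antisymmetric, hence a partial order on such distributions. The theorem also gives a continuity theorem.

\begin{corollary}\label{cor}
Distribution functions $G^{(n)}$ on $[0,\infty)$ converge weakly to a distribution function $G$ on $[0,\infty)$ if and only if their Sen indices converge to that of $G$ at almost every line.
\end{corollary}

Theorem \ref{th1} is a case of a sharp result on the whole real line. For $t$ such that $2t>1+e^{-t}$, let
\begin{equation}\label{const}
\sigma(t)=\log\frac{e^t+2t+1}{2t-1-e^{-t}},\qquad
\theta_*=\min_t\frac{\sigma(t)}{t},\qquad p_*=\frac{\theta_*}{2\theta_*-1}.
\end{equation}
Lemma \ref{l1} shows that the minimum is attained, say at $t_*$, and that $1<p_*<\infty$. Numerically $t_*\approx3.7$, $\theta_*\approx0.5503$ and $p_*\approx5.47$. These approximations are not used in the proofs.

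\begin{theorem}\label{th2}
\textup{(a)} Suppose that $|y|^{p_*}G_i(y)\to0$ as $y\to-\infty$, for $i=1,2$, and let $Z\le\infty$. If $T_1(G_1,z)=T_1(G_2,z)$ for all $z<Z$, then $G_1=G_2$ on $(-\infty,Z)$.

\textup{(b)} For every $p\in(1,p_*)$ there are two distinct absolutely continuous distributions, bounded above, with $G_i(y)\asymp|y|^{-p}$ as $y\to-\infty$ and $T_1(G_1,z)=T_1(G_2,z)$ for all real $z$.

Consequently, for $p\ge1$, the map $G\mapsto T_1(G,\cdot)$ is injective on $\{G:E(Y^-)^p<\infty\}$ if and only if $p\ge p_*$.
\end{theorem}

For small orders, uniqueness fails even with non-negative incomes, although it holds at $k=0$ (the poverty gap) and at $k=1$.

\begin{theorem}\label{th3}
\textup{(a)} For every $0<k\le1/4$ there are two distinct absolutely continuous distributions, with compact support in $[0,\infty)$, whose Kakwani indices of order $k$ agree at every line $z>0$.

\textup{(b)} For every $k>0$ there are two distinct absolutely continuous distributions on $\mathbb R$, with finite means, for which $T_k(G_1,z)=T_k(G_2,z)$ for all real $z$.
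\end{theorem}

The last result says where such failures must come from. Since $T_k(G,z)>0$ exactly when $z$ exceeds the lower endpoint $y_0=\inf\{y:G(y)>0\}\geq-\infty$, distributions with the same curve have the same $y_0$.

\begin{theorem}\label{th4}
Let $k>0$ and suppose that $T_k(G_1,z)=T_k(G_2,z)$ for all real $z$. Then $G_1=G_2$ in each of the following cases:

\textup{(i)} $G_2-G_1$ does not change sign on $(y_0,z_1)$, for some $z_1>y_0$;

\textup{(ii)} $G_1$ has no absolutely continuous part, for instance $G_1$ is discrete.
\end{theorem}

So two distinct distributions with the same curve cross infinitely often near their lower endpoint. The distribution of a finite population is identified among all distributions, for every $k>0$.

\section{Proofs of the results}

\subsection{A Lyapunov function}

\begin{lemma}\label{l1}
The minimum in \textup{(\ref{const})} is attained and $1/2<\theta_*<1$. There are constants $\gamma>0$ and $\eta>1$ with $1-\gamma=\eta\theta_*$, and a function $N$ on $\mathbb R^2$, homogeneous of degree one, positive and $C^1$ away from the origin, such that
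\begin{equation}\label{lyap}
2v\,\partial_qN(v,q)\le\gamma N(v,q),\qquad (v-q)\,\partial_vN(v,q)\le\eta N(v,q).
\end{equation}
\end{lemma}

\begin{proof}
The ratio $\sigma(t)/t$ tends to $+\infty$ at the left end of its domain and to $1$ as $t\to\infty$, and $\sigma(4)<4$. So the minimum is attained at an interior point $t_*$, with $\theta_*<1$ and $\sigma'(t_*)=\theta_*$. With $x=t/4$, the inequality $\sigma(t)>t/2$ is equivalent to $\cosh3x+\cosh x-8x\sinh x>0$. The left side equals
\[
\sum_{n\ge0}\frac{9^n+1-16n}{(2n)!}\,x^{2n}\ \ge\ 2-3x^2+\frac{25}{12}x^4\ >\ 0 .
\]
Hence $\theta_*>1/2$.

Put $x_+(t)=2t/(1+e^{-t})>1$ and $x_-(t)=-2t/(1+e^t)<0$. Then
\begin{equation}\label{xpm}
x_+-x_-=2t,\qquad \frac{x_+}{|x_-|}=e^t,\qquad \frac{x_+-1}{1-x_-}=e^{t-\sigma(t)} .
\end{equation}
Write $x_\pm$ for the values at $t_*$. As $\sigma(t_*)<t_*$, the last identity gives $x_++x_->2$. Define
\[
\gamma=\frac2{x_++x_--1}>0,\qquad \eta=1-\frac{\gamma x_+x_-}{2}>1,
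\]
so that
\[
\Pi(x):=\frac\gamma2(x-x_-)(x-x_+)=\frac\gamma2x(x-1)-x+1-\eta .
\]
The function $\Lambda(x)=\gamma x/2-\eta\log|1-x|+(\eta-1)\log|x|$ has derivative $\Pi(x)/(x(x-1))$, which vanishes at $x_\pm$. With $\gamma$ and $\eta$ now fixed, (\ref{xpm}) gives for every $t$
\[
\Lambda(x_+(t))-\Lambda(x_-(t))=\eta\sigma(t)-(1-\gamma)t .
\]
Differentiation at $t_*$ yields $1-\gamma=\eta\sigma'(t_*)=\eta\theta_*$. The right side therefore vanishes at $t_*$, that is, $\Lambda(x_+)=\Lambda(x_-)=:\Lambda_0$.

Set $N(0,0)=0$ and, with $x=q/v$,
\[
N(v,q)=
\begin{cases}
|v|\,e^{\gamma x/2}&\text{if }v\ne0\text{ and }x_-\le x\le x_+,\\
e^{\Lambda_0}|v-q|^\eta|q|^{1-\eta}&\text{otherwise.}
\end{cases}
\]
Away from the origin, the closure of the second region avoids the lines $q=0$ and $q=v$. The ratio of the two expressions is $e^{\Lambda(x)-\Lambda_0}$, which has value $1$ and derivative $0$ at $x_\pm$. Hence $N$ is positive and $C^1$ away from the origin.

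In the first region $\Pi(x)\leq0$, and
\[
2v\,\partial_q\log N=\gamma,\qquad (v-q)\,\partial_v\log N=\eta+\Pi(x)\le\eta .
\]
In the second region $(v-q)\partial_v\log N=\eta$. If $v\ne0$ there, then $\Pi(x)\ge0$ and $x(x-1)>0$, so $2v\,\partial_q\log N=\gamma-2\Lambda'(x)\le\gamma$. If $v=0$, the first inequality in (\ref{lyap}) is trivial.
\end{proof}

\subsection{Uniqueness for the Sen index}

\begin{proof}[Proof of Theorems \ref{th1} and \ref{th2}(a)]
Theorem \ref{th1} is a special case of Theorem \ref{th2}(a), so we prove the latter. We use only that the $G_i$ are nondecreasing, right-continuous, $[0,1]$-valued and satisfy the tail condition; their total mass may be less than one. Put $G=(G_1+G_2)/2$ and $\Delta=G_2-G_1$, and let $y_0$ be the lower endpoint of $G$. We may assume $y_0<Z$. With all integrals taken over $(-\infty,z]$, define
\[
A=\int G,\qquad I=\int G^2,\qquad a=\int\Delta,\qquad q=\int(G_2^2-G_1^2)=2\int G\Delta .
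\]

\emph{Step 1: the equation for the difference.}
Let $m_i(z)=G_i(z)^{-1}\int G_i^2$, with $m_i(z)=0$ if $G_i(z)=0$, and let $M=(m_1+m_2)/2$. By (\ref{T}), $T_1(G_i,z)=2\int G_i-m_i(z)$. The hypothesis thus says that $m_2-m_1=2a$ for $z<Z$. Since $q=m_2G_2-m_1G_1=(m_2-m_1)G+M\Delta$, we obtain
\begin{equation}\label{v}
v:=q-2aG=M\Delta .
\end{equation}
The Minkowski and Cauchy--Schwarz inequalities give
\begin{equation}\label{mink}
\sqrt I\le\tfrac12\big(\sqrt{m_1G_1}+\sqrt{m_2G_2}\big)\le\sqrt{MG}.
\end{equation}
In particular $M>0$ on $(y_0,Z)$.

\emph{Step 2: a monotone quantity.}
For $y_0<z<Z$ and $g>0$, let
\[
V(z,g)=N\big(q(z)-2ga(z),\,q(z)\big)^2\,I(z)^{-2\gamma}g^{-2\eta}.
\]
Note that $N^2$ is $C^1$ on all of $\mathbb R^2$. The derivative in $g$ of the first argument $q-2ga$ is $((q-2ga)-q)/g$. So the second inequality in (\ref{lyap}) shows that $V$ is nonincreasing in $g$.

For fixed $g$, the function $V$ is locally Lipschitz in $z$, and almost everywhere
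\[
\partial_zV(z,g)=I^{-2\gamma}g^{-2\eta}
\Big[2(G-g)\Delta\,\partial_v(N^2)+2G\Delta\,\partial_q(N^2)-2\gamma\frac{G^2}{I}N^2\Big].
\]
At $g=G(z)$ the first term in the bracket vanishes. By (\ref{v}), (\ref{lyap}) and (\ref{mink}), the second term is
\[
\frac GM\,2v\,\partial_q(N^2)\le2\gamma\frac GMN^2\le2\gamma\frac{G^2}{I}N^2 .
\]
Thus $\partial_zV(z,g)\le0$ at $g=G(z)$.

Let $z'=z_0<\dots<z_l=z''$ be a partition of a compact subinterval of $(y_0,Z)$. By monotonicity in $g$,
\[
V(z'',G(z''))-V(z',G(z'))\le\sum_{j=0}^{l-1}\int_{z_j}^{z_{j+1}}\partial_zV(z,G(z_j))\,dz .
\]
As the mesh tends to $0$, the integrand stays bounded. At continuity points of $G$ it converges to the nonpositive value just found. Hence $z\mapsto V(z,G(z))$ is nonincreasing.

\emph{Step 3: its limit at the lower endpoint.}
Since $|\Delta|\le2G$, we have $|a|\le2A$ and $|q|\le4I\le4GA$. So $N(v,q)\le KGA$ for some constant $K$. Using $G\ge I/A$, $\eta>1$ and $1-\gamma=\eta\theta_*$, we get
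\[
V(z,G(z))^{1/2}\le KAG^{1-\eta}I^{-\gamma}\le K\big(A\,I^{\theta_*-1}\big)^\eta .
\]
Fix $\varepsilon>0$ and put $\ell=\varepsilon I(z)^{1-2\theta_*}$. As $z\downarrow y_0$, we have $I(z)\to0$ and $\ell\to\infty$. By the Cauchy--Schwarz inequality and the tail condition,
\[
A(z)\le A(-\ell)+\sqrt{(\ell+\max\{z,0\})I(z)}
=o(\ell^{1-p_*})+\big(\sqrt\varepsilon+o(1)\big)I(z)^{1-\theta_*}.
\]
Now $(2\theta_*-1)(p_*-1)=1-\theta_*$, so the first term is $o(I(z)^{1-\theta_*})$. As $\varepsilon$ is arbitrary, $V(z,G(z))\to0$ when $z\downarrow y_0$.

By Step 2, $V(z,G(z))=0$ on $(y_0,Z)$. Then $v=0$, and $\Delta=0$ there by (\ref{v}). Below $y_0$ both functions vanish, and right-continuity deals with $y_0$ itself.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Suppose that $G^{(n)}\to H$ at the continuity points of a possibly defective distribution function $H$. By (\ref{T}) and dominated convergence, $T_1(G^{(n)},z)\to T_1(H,z)$ at these points. This proves one implication.

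For the other, let $H$ be the limit of a subsequence given by Helly's theorem. Then $T_1(H,\cdot)=T_1(G,\cdot)$ almost everywhere, hence everywhere by right-continuity. The preceding proof allows defective distributions, so $H=G$.
\end{proof}

\subsection{Uniqueness without oscillation}

\begin{proof}[Proof of Theorem \ref{th4}]
(i) Say $G_1\le G_2$ on $(y_0,z_1)$. For $y_0<y<z<z_1$,
\[
\Phi(G_1(y),G_1(z))\le\Phi(G_1(y),G_2(z))\le\Phi(G_2(y),G_2(z)),
\]
and the first inequality is strict if $G_1(z)<G_2(z)$. By (\ref{T}), $G_1=G_2$ below $z_1$.

For $z\ge z_1$, put $\Delta=G_2-G_1$, $H_\tau=G_1+\tau\Delta$ and $u_\tau=H_\tau(y)/H_\tau(z)$. Equality of the curves reads
\[
\Delta(z)\int_0^1\!\!\int_{-\infty}^z\psi(u_\tau)\,dy\,d\tau
=-\int_0^1\!\!\int_{z_1}^zW'(u_\tau)\Delta(y)\,dy\,d\tau .
\]
The coefficient of $\Delta(z)$ is at least $\int_{-\infty}^{z_1}\psi(G_1(y))\,dy>0$, and $0\le W'\le k+1$. Gronwall's lemma gives $\Delta=0$.

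(ii) Write $T$ for the common curve. For $z>y_0$, $h>0$ and $i=1,2$, formula (\ref{T}) gives
\begin{align*}
hG_i(z)&\le T(z+h)-T(z)\\
&\le hG_i(z+h)+\big(G_i(z+h)-G_i(z)\big)\int_{-\infty}^z\psi\Big(\frac{G_i(y)}{G_i(z)}\Big)dy .
\end{align*}
The last integral is finite. At almost every $z$ we have $G_1'(z)=0$. At such a point the right derivative of $T$ equals $G_1(z)$ and is at least $G_2(z)$. So $G_2\le G_1$ everywhere by right-continuity, and (i) applies.
\end{proof}

\subsection{A criterion for non-uniqueness}

We perturb a staircase whose steps have heights $\lambda^n$ and lengths $r^n$, $n\le0$.

\begin{lemma}\label{l2}
Let $k>0$, $\lambda>1$ and $r>1/\lambda$. Put
\[
C=\sum_{j\ge1}r^{-j}\psi(\lambda^{-j}),\qquad \omega=\log(1+1/C),
\]
\[
S(\zeta)=1+\omega\sum_{j\ge1}r^{-j}\kappa(\lambda^{-j})\zeta^j\qquad(|\zeta|<\lambda r).
\]
If $S(-1)<0$, there are two distinct absolutely continuous distributions, bounded above, with $T_k(G_1,\cdot)=T_k(G_2,\cdot)$ on $\mathbb R$. If $r>1$, they are supported in $[0,\infty)$. If $r<1$, then $G_i(y)\asymp|y|^{-p}$ as $y\to-\infty$, with $p=\log\lambda/\log(1/r)>1$.
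\end{lemma}

\begin{proof}
As $S(0)=1$, there is $\zeta_0\in(-1,0)$ with $S(\zeta_0)=0$. The zeros of $S$ are isolated, so we can fix $\rho\in(1,1/|\zeta_0|)$ such that $S$ has no zero on the circle $|\zeta|=1/\rho$.

\emph{Step 1: the setting.}
Divide $J=(-\infty,1]$ into the \emph{ramps} $[2n-1,2n]$ and the \emph{plateaus} $[2n,2n+1]$, for integers $n\le0$. Define a continuous nondecreasing function $\nu\le0$ on $J$ by
\[
\nu(2n+s)=n+\min\{s,0\},\qquad -1\le s\le1 .
\]
Let $m_\varepsilon$ be the measure with density $m_\varepsilon'$ equal to $r^n$ on the $n$th plateau and to $\varepsilon r^n$ on the $n$th ramp. Let $X$ be the space of bounded continuous functions on $J$, with the supremum norm. For $\varphi$ in a bounded subset of $X$ and small $\varepsilon>0$, put
\[
g_\varphi=\lambda^\nu(1-\varepsilon\rho^\nu\varphi),\qquad
H_\varphi(\xi,h)=\int_{-\infty}^\xi\Phi(g_\varphi(\xi'),h)\,m_\varepsilon(d\xi'),
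\]
\[
\mathcal T_\varphi(\xi)=H_\varphi(\xi,g_\varphi(\xi)),\qquad
F_\varepsilon(\varphi)=\frac{\mathcal T_0-\mathcal T_\varphi}{\varepsilon(\lambda r\rho)^\nu}.
\]
Then $F_\varepsilon(0)=0$. We shall find two solutions of $F_\varepsilon(\varphi)=1$.

Write $u=\lambda^{\nu(\xi')-\nu(\xi)}$ and $\tilde u=g_\varphi(\xi')/g_\varphi(\xi)$. The derivative of $F_\varepsilon(\cdot)(\xi)$ at $\varphi$ in the direction $\chi$ is
\[
r^{-\nu(\xi)}\int_{-\infty}^\xi
\Big[\psi(\tilde u)\chi(\xi)+uW'(\tilde u)\rho^{\nu(\xi')-\nu(\xi)}\chi(\xi')\Big]m_\varepsilon(d\xi').
\]
Let $\mathcal L\chi(\xi)$ be the same expression with $u$ in place of $\tilde u$ and $m_0$ in place of $m_\varepsilon$. We have $\tilde u=u(1+O(\varepsilon))$ uniformly. The functions $W'(x)$ and $\psi(x)/x$ are bounded and uniformly continuous on $(0,2]$. Hence replacing $\tilde u$ by $u$ changes the bracket by $o(1)u\|\chi\|$, and the bracket itself is $O(u\|\chi\|)$. Moreover $0\le m_\varepsilon-m_0\le\varepsilon m_1$, and $\lambda r>1$ implies
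\[
\sup_{\xi\in J}\ r^{-\nu(\xi)}\int_{-\infty}^\xi u\,m_1(d\xi')<\infty .
\]
Integrating along segments, we find that as $\varepsilon\to0$, uniformly on bounded subsets of $X$,
\begin{equation}\label{lin}
\|F_\varepsilon(\varphi)-F_\varepsilon(\varphi')-\mathcal L(\varphi-\varphi')\|\le o(1)\|\varphi-\varphi'\| .
\end{equation}

\emph{Step 2: the linear equation.}
Put $E_n=\int_{2n}^{2n+1}\varphi$. As $\kappa(1)=0$, we have $\mathcal L\varphi=c\varphi+B[E]$, where
\[
c(\xi)=r^{-\nu(\xi)}\int_{-\infty}^\xi\psi(u)\,m_0(d\xi'),\qquad
B[E](\xi)=\sum_{n<\nu(\xi)}(r\rho)^{n-\nu(\xi)}\kappa(\lambda^{n-\nu(\xi)})E_n .
\]
The function $c$ is continuous, positive and $2$-periodic, and $B$ is a bounded operator from $\ell^\infty$ to $X$. On the $n$th plateau, $c(2n+s)=C+s$ and $B[E]$ is constant. Since $\int_0^1ds/(C+s)=\omega$, the solutions of $\mathcal L\varphi=f$ are exactly the functions $\varphi=(f-B[E])/c$, where $E$ is a bounded solution of
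\begin{equation}\label{conv}
E_n+\omega\sum_{j\ge1}(r\rho)^{-j}\kappa(\lambda^{-j})E_{n-j}=\int_0^1\frac{f(2n+s)}{C+s}\,ds,\qquad n\le0 .
\end{equation}
This convolution equation has the symbol $S(\zeta/\rho)$. We draw three consequences.

First, $1/S(\zeta/\rho)$ has an absolutely convergent Laurent series on the unit circle. Extend the right side of (\ref{conv}) by zero for $n>0$, convolve it with the Laurent coefficients, and restrict to $n\le0$. This solves (\ref{conv}), and provides a bounded linear operator $R$ on $X$ with $\mathcal LR=\mathrm{Id}$.

Second, the bounded sequence $E_n=(\rho\zeta_0)^{-n}$ solves (\ref{conv}) for $f=0$. It yields $\varphi_0\in X$ with $\mathcal L\varphi_0=0$, whose integral is negative on the plateau $n=-1$ and positive on the plateau $n=0$.

Third, the constant sequence $E_n=\omega/S(1/\rho)$ solves (\ref{conv}) for $f=1$. It yields $\varphi_1\in X$ with $\mathcal L\varphi_1=1$, equal to $1/(S(1/\rho)(C+s))$ on the plateaus. Note that $S(1/\rho)>1$.

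Fix $\tau>0$ so small that $\varphi_2=\varphi_1+\tau\varphi_0$, like $\varphi_1$, has a positive infimum over the plateaus. Then $\mathcal L\varphi_2=1$ too.

\emph{Step 3: the nonlinear equation.}
Let $i=1,2$. By (\ref{lin}), for small $\varepsilon$ the map
\[
\varphi\longmapsto\varphi_i+R\big(\mathcal L\varphi-F_\varepsilon(\varphi)\big)
\]
is a contraction of the closed unit ball centred at $\varphi_i$. Its fixed point $\varphi_i^\varepsilon$ tends to $\varphi_i$ as $\varepsilon\to0$. Applying $\mathcal L$ gives $F_\varepsilon(\varphi_i^\varepsilon)=1$. Thus, for $\varphi=\varphi_1^\varepsilon$ and for $\varphi=\varphi_2^\varepsilon$,
\begin{equation}\label{same}
H_\varphi(\xi,g_\varphi(\xi))=H_0(\xi,\lambda^{\nu(\xi)})-\varepsilon(\lambda r\rho)^{\nu(\xi)},\qquad \xi\in J .
\end{equation}

\emph{Step 4: the solutions are increasing.}
Inside each ramp or plateau, the right side of (\ref{same}) is $C^1$, and $H_\varphi$ is $C^1$ with $\partial_hH_\varphi>0$. By the implicit function theorem the continuous function $g_\varphi$ is $C^1$ there. Using $\Phi(h,h)=h$, we get
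\[
\partial_hH_\varphi\cdot g_\varphi'
=\varepsilon(\lambda\rho)^\nu\varphi\,m_\varepsilon'
+\nu'\Big[\lambda^\nu\log\lambda\cdot\partial_hH_0(\xi,\lambda^\nu)-\varepsilon(\lambda r\rho)^\nu\log(\lambda r\rho)\Big].
\]
On a plateau, $\nu'=0$ and $\varphi>0$ for small $\varepsilon$. On a ramp, $\nu'=1$ and $\partial_hH_0(\xi,\lambda^\nu)\ge r^\nu c(\xi)$, so the right side is at least $(\lambda r)^\nu(\log\lambda\cdot\min c-O(\varepsilon))$, uniformly in $\xi$. For small $\varepsilon$, therefore, $g_\varphi$ is strictly increasing. Being continuous, and $C^1$ off the integers, it is locally absolutely continuous. It tends to $0$ at $-\infty$.

\emph{Step 5: the distributions.}
Fix $\varepsilon$ small enough for the above, and such that $\varphi_2^\varepsilon-\varphi_1^\varepsilon$ has integrals of opposite signs on the plateaus $n=-1$ and $n=0$. There is then a point $\xi_*$ at which $g_{\varphi_1^\varepsilon}$ and $g_{\varphi_2^\varepsilon}$ take a common value $h_*$, and to the left of which they are not identical.

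Let $z(\xi)$ be a primitive of $m_\varepsilon'$, with $z(-\infty)=0$ if $r>1$. Define
\[
G_i(z(\xi))=g_{\varphi_i^\varepsilon}(\xi)/h_*\qquad(\xi\le\xi_*),
\]
with $G_i=1$ beyond $z(\xi_*)$, and $G_i=0$ on $(-\infty,0]$ if $r>1$. These are distinct absolutely continuous distribution functions. By (\ref{T}), (\ref{same}) and the homogeneity of $\Phi$, their curves agree up to $z(\xi_*)$. Beyond that point both curves are affine with slope $1$, so they agree everywhere. Finally, if $r<1$, then $-z(\xi)\asymp r^{\nu(\xi)}$ and $G_i(z(\xi))\asymp\lambda^{\nu(\xi)}$ as $\xi\to-\infty$, which is the stated tail.
\end{proof}

\section{Non-uniqueness for particular indices}

\subsection{The Sen index: proof of Theorem \ref{th2}(b)}
Here $\kappa(u)=2u(1-u)$ and $\psi(u)=u^2$ on $[0,1]$. Given $p\in(1,p_*)$, let $\theta=p/(2p-1)\in(\theta_*,1)$, and choose
\[
t=t_*,\qquad \lambda=e^{\theta t},\qquad r=e^{(1-2\theta)t}.
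\]
Then $r<1<\lambda r$, $\lambda^2r=e^t$ and $\log\lambda/\log(1/r)=p$. Summing geometric series gives $C=1/(e^t-1)$, $\omega=t$ and
\[
S(-1)=1-2t\Big(\frac1{1+e^t/\lambda}-\frac1{1+e^t}\Big).
\]
This is negative if and only if
\[
\lambda>\frac{e^t+2t+1}{2t-1-e^{-t}}=e^{\sigma(t)},
\]
which holds because $\theta>\theta_*$. Lemma \ref{l2} proves (b).

For the last assertion of the theorem, a finite moment $E(Y^-)^p$ with $p\ge p_*$ implies the tail condition of (a). If $1\le p<p_*$, apply (b) with an exponent strictly between $p$ and $p_*$. \qed

\subsection{The Kakwani class: proof of Theorem \ref{th3}}

\subsubsection{Non-negative incomes}
Let $0<k\le1/4$, and first take $\lambda=3$ and $r=1$. For $u<1$,
\[
\psi(u)\le k(k+1)\int_0^u\frac{v\,dv}{1-v}=k(k+1)\sum_{m\ge2}\frac{u^m}{m}.
\]
Summing over $u=3^{-j}$ gives
\[
\frac{C}{k(k+1)}\le\sum_{m\ge2}\frac1{m(3^m-1)}
\le\frac1{16}+\frac1{78}+\frac1{320}+\frac32\cdot\frac1{1210}<0.08,
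\]
since each term of the series is at most a third of the preceding one.

Next, $\sum_{j\geq1}(-1)^{j-1}3^{-j}=1/4$, and $u(1-(1-u)^k)$ increases with $u$. By the alternating series bound,
\[
\frac1{k+1}\sum_{j\ge1}(-1)^{j-1}\kappa(3^{-j})
\ge\frac14-\frac{1-(2/3)^k}{3}\ge\frac14-\frac k3\log\frac32\ge\frac14-0.1352\,k .
\]
Consequently
\[
1-S(-1)\ge\Gamma(k):=(k+1)\Big(\frac14-0.1352\,k\Big)\log\Big(1+\frac{12.5}{k(k+1)}\Big).
\]
On $(0,1/4]$ the product of the first two factors has logarithmic derivative less than $1/2$. With $b=12.5/(k(k+1))\ge40$, that of the third factor is
\[
-\frac b{1+b}\cdot\frac{2k+1}{k(k+1)\log(1+b)}\le-\frac{40}{41}\cdot\frac1{k\log(1+12.5/k)}<-\frac{40}{41},
\]
because $k\log(1+12.5/k)\le\frac14\log51<1$. So $\Gamma$ decreases, and
\[
\Gamma(k)\ge\Gamma(1/4)=0.27025\log41>0.27025\times3.71>1 .
\]
Thus $S(-1)<0$ at $r=1$. By continuity in $r$, this persists for some $r>1$, and Lemma \ref{l2} proves (a).

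\subsubsection{Signed values}
Fix $k>0$, take $r=2/\lambda$ and let $\lambda\to\infty$. As $\psi(u)=O(u^2)$, we have $C=O(1/\lambda)$, so $\omega\to\infty$. Meanwhile
\[
\sum_{j\ge1}(-1)^jr^{-j}\kappa(\lambda^{-j})
=(k+1)\sum_{j\ge1}\Big(-\frac12\Big)^j(1-\lambda^{-j})^k\longrightarrow-\frac{k+1}3 .
\]
Hence $S(-1)<0$ for large $\lambda$. The distributions given by Lemma \ref{l2} are bounded above and have lower tail exponent $p>1$, so their means are finite. This proves (b). \qed

\section{Conclusion}

For non-negative incomes, the Sen curve determines the distribution, as the FGT and Shorrocks curves do. Unlike theirs, its uniqueness rests on a quantitative inequality, $\theta_*>1/2$. Uniqueness is lost exactly when the moment order imposed on the negative part falls below $p_*$. It is also lost, on compact subsets of $[0,\infty)$, for the Kakwani orders $0<k\le1/4$.

We have not settled the orders $k>1/4$, $k\ne1$, for non-negative incomes. There Theorem \ref{th4} shows only that a counterexample must consist of two distributions, each with an absolutely continuous part, which cross infinitely often near their lower endpoint.

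\end{document}
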